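# Exponential Savings in the Sign-Rank of Equality Compositions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how large the sign-rank of a Boolean function of $k$ Equality tests can be. One test has sign-rank $3$, and multiplying these costs gives the upper bound $3^k$. We show that the product bound is exponentially wasteful for every predicate: the sign-rank is always $O(2.792^k)$, independently of the block length.

In the other direction, the best previous lower bound was $2^k$, proved by Hart and Hosseini for OR. We show that OR is not the hardest predicate, even up to factors polynomial in $k$: parity requires $2^k k^{\Omega(\log k)}$. The same argument shows that the XOR of two tests has sign-rank exactly $8$, and it gives tight bounds for truncated parity. Finally, we determine the amortized price of a test. When Alice also sends a sufficiently long message, each test costs one bit of unbounded-error communication.

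## 1 Introduction

A real matrix *realizes* a 0/1 matrix $F$ if it is positive on the ones of $F$ and negative on the zeros. The least rank of a realization is the *sign-rank* $\mathrm{rank}^{\pm}(F)$. By a theorem of Paturi and Simon [PS86], its logarithm equals the unbounded-error communication complexity $\mathrm{UPP}(F)$, up to an additive constant. All logarithms below are binary.

Equality on $n\ge2$ bits has sign-rank $3$. For a predicate $f:\{0,1\}^k\to\{0,1\}$, let $f\circ\mathsf{EQ}_n$ apply $f$ to the outcomes of $k$ equality tests on separate $n$-bit blocks. Hart and Hosseini [HH26] recently proved that
$$2^k\le \mathrm{rank}^{\pm}(\mathsf{OR}_k\circ\mathsf{EQ}_n)<2^{k+1}$$
for large $n$. Thus a test inside an OR costs a factor of two. They also showed that a suitable predicate can encode the sign-rank of an arbitrary matrix, so one should not expect a simple formula for each $f$. We study the extremal question: *how expensive can $k$ equality tests be?*

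There are two natural guesses. The first is that OR is essentially the worst case. The second is that the answer is $3^k$, attained by parity, whose sign matrix is the $k$-th tensor power of that of Equality. Hatami et al. [HHP+22, Theorem 3.8] proved the general upper bound $4^k$, and the construction of [HH26] readily improves this to $3^k$ (see Section 2).

Both guesses are wrong. Put $\rho=(1+\sqrt{21})/2<2.792$.

**Theorem 1.** *Let $s_0=1$, $s_1=3$ and $s_k=s_{k-1}+5s_{k-2}$. For every $f:\{0,1\}^k\to\{0,1\}$ and every $n\ge1$,*
$$\mathrm{rank}^{\pm}(f\circ\mathsf{EQ}_n)\le s_k\le 1.08\,\rho^k .$$
*The row vectors of the realization can be chosen independently of $f$.*

For the lower bound, let $\nu_s=\binom ks2^{k-s}$. This counts the outcomes of $k$ three-way comparisons that have exactly $s$ ties, so $\sum_s\nu_s=3^k$.

**Theorem 2.** *Let $1\le m<k$, and let $f$ agree with parity on all inputs with at most $m+1$ ones. For all sufficiently large $n$,*
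$$\mathrm{rank}^{\pm}(f\circ\mathsf{EQ}_n)\ \ge\ \nu_0+\sum_{s=1}^m\max\left\{0,\ \nu_s-\binom{3^{s-1}}2\nu_{s-1}\right\}. \tag{1}$$
*The right-hand side is at least $(k+2)2^{k-1}$. It is at least $(1-o(1))\nu_m$ as $k\to\infty$, uniformly for $m\le\frac14\log k$.*

**Remark 3.** These theorems do not determine the base of the exponential, which they leave between $2$ and $\rho$. The proof of Theorem 2 uses Ramsey's theorem and compactness, and we give no explicit bound on $n$.

The amortized version of the question has a tight answer. Identify $\{0,1\}^n$ with $[N]$, and for $x,y\in[N]^k$ write $S(x,y)=\{j:x_j=y_j\}$. In the matrix $U_{k,c}$, Alice holds $x$ and a message $i\in[2^c]$. Bob holds $y$ and an arbitrary table $g:[2^c]\times2^{[k]}\to\{0,1\}$. The entry is $g(i,S(x,y))$.

**Theorem 4.** *For all $k,n\ge1$ and $c\ge0$,*
$$2^{c+k}\le\mathrm{rank}^{\pm}(U_{k,c})\le2^{c+k}\left(1+2^{-\lfloor c/k\rfloor-1}\right)^k .$$

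The saving in Theorem 1 comes from one small construction. Under the promise $x_1\ge y_1$, testing $x_1=y_1$ takes two dimensions. An unrestricted second test should then bring the total to six.

**Lemma 5 (Five dimensions, informal).** *Under the promise $x_1\ge y_1$, five dimensions suffice to distinguish all four outcomes of two equality tests, in a form that is preserved by tensor products.*

The precise statement is Lemma 11.

### 1.1 Applications

**XOR compositions.** The two main theorems give the following bounds for parity.

**Corollary 6.** *For $n$ sufficiently large in terms of $k$,*
$$2^k\,k^{(1/4-o(1))\log k}\le\mathrm{rank}^{\pm}(\mathsf{XOR}_k\circ\mathsf{EQ}_n)\le1.08\,\rho^k .$$
*Moreover, $\mathrm{rank}^{\pm}(\mathsf{XOR}_2\circ\mathsf{EQ}_n)=8$ for all large $n$.*

In communication terms, any function of $k$ tests costs at most $1.481k+O(1)$ bits, whereas $\log 3>1.584$. Parity costs at least $k+\Omega(\log^2k)$ bits.

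**Counting successful tests.** Define truncated parity by
$$\mathsf{PAR}_{k,m}(z)=\min(|z|,m+1)\bmod2 .$$
The case $m=0$ is OR. The next result determines the price of counting further, up to a factor of $2+o(1)$ in sign-rank.

**Corollary 7.** *For $1\le m\le\frac14\log k$ and $n$ sufficiently large in terms of $k$,*
$$(1-o(1))\binom km2^{k-m}\le\mathrm{rank}^{\pm}(\mathsf{PAR}_{k,m}\circ\mathsf{EQ}_n)\le(2+o(1))\binom km2^{k-m}.$$

For fixed $m$, the unbounded-error complexity is therefore $k+m\log k\pm O_m(1)$.

**Direct sums.** Theorem 4 gives $\mathrm{UPP}(U_{k,c})=c+k\pm O(1)$ once $c\ge k\lceil\log k\rceil$. The matrix $U_{k,c}$ consists of $2^c$ instances of $U_{k,0}$, with independent tables and a common $y$. Its sign-rank per instance tends to $2^k$ as $c\to\infty$. By Corollary 6, a single instance needs $2^kk^{\Omega(\log k)}$ for large $n$.

**Learning theory and blocky matrices.** Theorem 1 gives one feature map of dimension $O(\rho^k)$ on $[N]^k$ under which every concept $x\mapsto f(S(x,y))$ is a halfspace. It also bounds the sign-rank of any Boolean combination of $k$ blocky matrices in the sense of [HHH23]. Up to repeated rows and columns, such a combination is a submatrix of some $f\circ\mathsf{EQ}_n$.

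**Question 8.** Is there a constant $\varepsilon>0$ such that, for all large $k$, some function of $k$ equality tests has sign-rank at least $(2+\varepsilon)^k$?

### 1.2 Technical motivations

Sign-rank can grow rapidly under composition, as shown by Chattopadhyay and Mande [CM22] for lists of equalities and by Bun and Juvekar [BJ26] for intersections of halfspaces. Our question requires finer accounting, since a constant factor per test changes the answer.

The usual realization of Equality spends one rank-one term on each of the outcomes $<$, $=$ and $>$. For polynomials of degree at most two in each variable, parity on a three-point grid does require all $3^k$ monomials. Basu, Bhatnagar, Gopalan and Lipton [BBGL08] proved this and showed that higher degree allows fewer monomials on a fixed grid. We need savings that persist over arbitrarily large alphabets.

**Idea of proof of Theorem 1.** The function $(x_2-y_2)^2$ uses three dimensions but vanishes when $x_2=y_2$. A tiny perturbation makes two of these dimensions available for a test on $x_1$ at exactly those inputs. This use of vanishing leading terms is reminiscent of border-rank constructions such as Schönhage's [Sch81].

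**Idea of proof of Theorem 2.** Ramsey's theorem makes a realization homogeneous with respect to the order of the alphabet. Normalizations of this kind appear in work of Bukh and Matoušek [BM14] and Pór [Pór18] on sequences of numbers and vectors. We then extract rank-one terms and assign each one a *home* in $\{-,0,+\}^k$. An alternating-sum argument, modeled on the weak-degree bound for parity [ABFR94], shows that almost every sign vector with few zeros is a home.

**Organization.** Section 2 gives the elementary upper bound and defines selectors. Section 3 proves Theorems 1 and 4. Section 4 proves Theorem 2 and the corollaries.

## 2 Preliminaries

Sign-rank does not increase when passing to a submatrix. In particular, $\mathrm{rank}^{\pm}(f\circ\mathsf{EQ}_n)$ is nondecreasing in $n$.

**An elementary upper bound.** A *comparison tree* branches three ways at each internal node, according to the sign of $a(x)-b(y)$ for some integer-valued functions $a,b$. Its leaves carry outputs. The next lemma abstracts the inductive construction of [HH26, Lemma 9], which builds on [AFR85].

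**Lemma 9.** *A finite matrix computed by a comparison tree with $\ell$ leaves has sign-rank at most $\ell$.*

*Proof.* A leaf is realized by a constant. Let $H_>,H_<,H_=$ realize the functions computed by the three subtrees of the root, and put $d=a(x)-b(y)$. For large $T$, the matrix
$$T^{2d}H_>+T^{-2d}H_<+TH_=$$
realizes the whole tree. Multiplication by $T^{\pm2d}$ only rescales rows and columns, so its rank is at most the sum of the three ranks. □

Hence $k$ equality tests give sign-rank at most $3^k$, even if they are chosen adaptively. Theorem 1 concerns nonadaptive tests.

**Selectors.** Let $X,Y,\Omega$ be finite, and let $\pi$ be a possibly partial function from $X\times Y$ to $\Omega$. An *$\eta$-selector* for $\pi$ consists of a space $W$ of real functions on $X$ and functions $G_{y,\omega}\in W$ such that, whenever $\pi(x,y)=\omega$,
$$G_{y,\omega}(x)>0\qquad\text{and}\qquad|G_{y,\omega'}(x)|\le\eta\,G_{y,\omega}(x)\quad\text{for all }\omega'\ne\omega .$$
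Let $\mathrm{sel}(\pi)$ be the least $r$ such that an $\eta$-selector with $\dim W\le r$ exists for every $\eta\in(0,1)$.

**Lemma 10.**

1. *If $\pi$ is total, the matrix with rows $x$, columns $(y,g)$ for $g:\Omega\to\{0,1\}$, and entries $g(\pi(x,y))$ has sign-rank at most $\mathrm{sel}(\pi)$.*
2. *If $\pi\times\pi'$ evaluates $\pi$ and $\pi'$ on separate inputs, then $\mathrm{sel}(\pi\times\pi')\le\mathrm{sel}(\pi)\,\mathrm{sel}(\pi')$.*

*Proof.* For the first part, take $\eta<1/|\Omega|$ and use the columns $\sum_\omega(2g(\omega)-1)G_{y,\omega}\in W$. For the second, the products $G_{y,\omega}\otimes G'_{y',\omega'}$ form an $\eta$-selector in $W\otimes W'$. □

## 3 Sign-rank Upper Bounds

We begin with the five-dimensional construction.

**Lemma 11.** *Let $\pi$ be the restriction of $S(x,y)$, for $x,y\in[N]^2$, to pairs with $x_1\ge y_1$. Then $\mathrm{sel}(\pi)\le5$.*

*Proof.* Fix $L=1/\eta$. For small $\delta>0$, put $U=x_2+\delta^2L^{-2x_1}$ and
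$$W=\mathrm{span}\left\{1,\ U,\ U^2,\ \delta^{5Nx_1+5x_2},\ \delta^{5Nx_1-5x_2}\right\}.$$
For each $y$, the following functions of $x$ belong to $W$:
$$\begin{aligned}
G_{y,\varnothing}&=(U-y_2)^2, & G_{y,\{1\}}&=\delta^{4+5N(x_1-y_1)}\left(\delta^{5(x_2-y_2)}+\delta^{5(y_2-x_2)}\right),\\
G_{y,\{2\}}&=\delta^3, & G_{y,\{1,2\}}&=\delta L^{2y_1+1}(U-y_2).
\end{aligned}$$
When $x_2=y_2$, we have $U-y_2=\delta^2L^{-2x_1}$, and hence $G_{y,\{1,2\}}=\delta^3L^{1-2(x_1-y_1)}$. As $\delta\to0$ with $N$ and $L$ fixed, the absolute values are as follows.

| Case | $G_{y,\varnothing}$ | $G_{y,\{1\}}$ | $G_{y,\{2\}}$ | $G_{y,\{1,2\}}$ |
|---|---|---|---|---|
| $x_1>y_1,\ x_2\ne y_2$ | $\ge1-o(1)$ | $O(\delta^9)$ | $\delta^3$ | $O(\delta)$ |
| $x_1=y_1,\ x_2\ne y_2$ | $O(1)$ | $\ge\delta^{-1}$ | $\delta^3$ | $O(\delta)$ |
| $x_1>y_1,\ x_2=y_2$ | $\le\delta^4$ | $\le2\delta^4$ | $\delta^3$ | $\le\delta^3/L$ |
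| $x_1=y_1,\ x_2=y_2$ | $\le\delta^4$ | $2\delta^4$ | $\delta^3$ | $L\delta^3$ |

For small $\delta$, the function indexed by $S(x,y)$ is positive in each case and exceeds the other three by a factor of at least $L$. □

The next construction shares dimensions between different messages. The two dimensions that detect inequality for message $j$ also detect equality for message $j+1$.

**Lemma 12.** *For $i\in[M]$ and $u,v\in[N]$, let $\pi((i,u),v)=(i,\mathbf1[u=v])$. Then $\mathrm{sel}(\pi)\le2M+1$.*

*Proof.* Let $L=1/\eta$ and $T=2L^3$, and write $\mathbf1_j$ for the indicator of $i=j$. Let $W$ be spanned by $\mathbf1_1$ and the $2M$ functions
$$T^{ju}(\mathbf1_j+L^2\mathbf1_{j+1}),\qquad T^{-ju}(\mathbf1_j-L^2\mathbf1_{j+1})\qquad(1\le j\le M).$$
Fix $v$ and put $z=T^{u-v}$. Taking rescaled sums and differences shows that $W$ contains
$$\begin{aligned}
C_j&=(z^j+z^{-j})\mathbf1_j+L^2(z^j-z^{-j})\mathbf1_{j+1} &&(1\le j\le M),\\
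D_j&=L^{-1}(z^j-z^{-j})\mathbf1_j+L(z^j+z^{-j})\mathbf1_{j+1} &&(0\le j<M).
\end{aligned}$$
Use $C_j$ for the outcome $(j,0)$ and $D_{j-1}$ for $(j,1)$.

On a row with message $i$, only $C_i,C_{i-1},D_i,D_{i-1}$ can be nonzero. If $u=v$, then $D_{i-1}=2L$, $C_i=2$, and the other two vanish. If $u\ne v$, put $Z=\max(z,1/z)\ge T$. Then $C_i\ge Z^i$, while
$$|D_i|\le Z^i/L,\qquad|C_{i-1}|\le L^2Z^{i-1},\qquad|D_{i-1}|\le2LZ^{i-1}.$$
Each of these three bounds is at most $Z^i/L$. □

*Proof of Theorem 1.* Let $\pi_k$ be the function $S(x,y)$ on $k$ coordinates. By Lemma 10, it suffices to prove $\mathrm{sel}(\pi_k)\le s_k$. The case $k=0$ is trivial, and $k=1$ is Lemma 12 with $M=1$.

Let $k\ge2$. By induction, there is an $\eta$-selector $(A_{y,S})$ for coordinates $2,\dots,k$, in a space $W_A$ of dimension at most $s_{k-1}$. Set $A_{y,S}=0$ when $1\in S$. By Lemmas 10 and 11 and induction, there is an $\eta$-selector $(B_{y,S})$ for all $k$ coordinates under the promise $x_1\ge y_1$. Its space $W_B$ has dimension at most $5s_{k-2}$. Define
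$$G_{y,S}=A_{y,S}+T^{2(x_1-y_1)+1}B_{y,S}\ \in\ W_A+T^{2x_1}W_B .$$
If $x_1\ge y_1$, the factor multiplying $B_{y,S}$ is at least $T$, and $B$ selects $S(x,y)$. If $x_1<y_1$, that factor is at most $1/T$, and $A$ selects $S(x,y)$. There are finitely many inputs, so $G$ is a $2\eta$-selector for large $T$. This proves the recurrence.

Finally, $\rho^2=\rho+5$, so induction gives $s_k\le(3/\rho)\rho^k\le1.08\rho^k$. □

*Proof of Theorem 4.* Split the message into $k$ parts of lengths $c_j\ge\lfloor c/k\rfloor$, and pair the $j$-th part with the $j$-th test. Lemmas 10 and 12 give
$$\mathrm{rank}^{\pm}(U_{k,c})\le\prod_{j=1}^k\left(2^{c_j+1}+1\right)\le2^{c+k}\left(1+2^{-\lfloor c/k\rfloor-1}\right)^k .$$
For the lower bound, fix $y$ and choose one row for each value of $(i,S(x,y))$. Bob's tables produce every sign pattern on these $2^{c+k}$ rows. The rows are therefore linearly independent in every realization. □

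## 4 Sign-rank Lower Bounds

A *face* is a vector $F\in\{-,0,+\}^k$, and $Z(F)$ is its set of zero coordinates. A pair $(x,y)$ lies on the face $\mathrm{sign}(x-y)$. Write $F\le G$ if $F$ arises from $G$ by replacing some entries by zero. Write $F+F'$ for the set of all sign vectors of $d+d'$, where $d$ and $d'$ have sign vectors $F$ and $F'$.

We work in an ordered field $K$, with the following notation.

- $a\ll b$ means that $p|a|\le|b|$ for every positive integer $p$. We call $a$ *infinitesimal* if $a\ll1$.
- $a\lesssim b$ means that $|a|\le p|b|$ for some positive integer $p$.
- $a\approx b$ means that $a-b\ll b$.
- For $a\ge0$, the *standard part* is $\mathrm{st}(a)=\sup\{q\in\mathbb Q:q\le a\}\in[0,\infty]$.

An infinitesimal perturbation of a nonsingular rational matrix is nonsingular.

### 4.1 A decomposition lemma

Call $H:\mathbb Q^k\times\mathbb Q^k\to K$ *homogeneous* if it has the following invariance. The sign of every integer polynomial in finitely many entries of $H$ is unchanged when increasing bijections $\varphi_1,\dots,\varphi_k$ of $\mathbb Q$ are applied to the indices. Here $\varphi_j$ acts on coordinate $j$ of all rows and columns.

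The first lemma is the standard extraction of indiscernibles [EM56].

**Lemma 13.** *Let $f$ and $m$ be as in Theorem 2, and suppose $\mathrm{rank}^{\pm}(f\circ\mathsf{EQ}_n)\le r$ for every $n$. Then there is a homogeneous matrix $H$ of rank at most $r$ over some ordered field such that*
$$(-1)^{|S(x,y)|}H(x,y)>0\qquad\text{whenever }|S(x,y)|\le m+1. \tag{2}$$

*Proof.* Add a constant for each entry of $H$ to the language of ordered fields. The vanishing of the minors of order $r+1$, the inequalities (2), and the instances of homogeneity are first-order sentences.

Any finite set of these sentences involves finitely many polynomials and a finite set $Q\subset\mathbb Q$. Take a real realization of rank at most $r$ on a large alphabet $[N]$, negated so that (2) holds. Each $k$-tuple of $|Q|$-element subsets of $[N]$ gives an ordered copy of $Q^k\times Q^k$. Color the tuple by the signs of the relevant polynomials at all choices of entries of this copy.

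The product Ramsey theorem [GRS90] says that, for large $N$, there are arbitrarily large sets $A_1,\dots,A_k\subseteq[N]$ on whose subsets this coloring is constant. Take $|A_j|\ge3|Q|$, and embed $Q$ increasingly in $A_j$ with $|Q|$ unused elements on each side. Any configuration in the image can be extended to a copy in which it occupies the initial positions in every coordinate. The signs therefore depend only on the order type of the configuration, and the finite set of sentences is satisfied. The compactness theorem finishes the proof. □

Fix such an $H$. We use an open interval $I\subseteq\mathbb Q$ containing $0$, which will be shrunk finitely many times.

For $S\subseteq[k]$, the *$S$-slice* consists of the pairs in $I^k\times I^k$ with $x_j=y_j=0$ for all $j\in S$. Its *generic faces* are those with $Z(F)=S$.

A matrix on the $S$-slice is *admissible* if it is given by a fixed rational expression in entries $H(x',y')$ of the following kind. Each $x'_j$ is $x_j$ or a constant, each $y'_j$ is $y_j$ or a constant, and constants in coordinates outside $S$ lie outside $I$. Admissible matrices on a slice are jointly homogeneous in the coordinates outside $S$. In particular, relations such as $M\ll M'$ between their entries at $(x,y)$ depend only on the face of $(x,y)$. Shrinking $I$ or enlarging $S$ preserves admissibility.

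A *term* is an admissible rank-one matrix whose entries are all positive or all negative.

**Lemma 14 (Peeling).** *Let $M\ne0$ be an admissible matrix of finite rank on the $S$-slice. Then $M$ is nonzero on some generic face. For any such face $F$, after shrinking $I$, there is a term $T$ such that*
$$\mathrm{rank}(M-T)<\mathrm{rank}(M),\qquad T\approx M\text{ on }F,\qquad T\lesssim M\text{ on every generic face}.$$
*Here $\mathrm{rank}(M)$ is measured before shrinking.*

*Proof.* Choose a nonzero entry with the fewest ties. Suppose it has a tie at some $j\notin S$. Varying coordinate $j$ of its row and column gives arbitrarily large nonsingular diagonal submatrices, which is impossible. This proves the first assertion.

Choose $\varepsilon>0$ with $\pm\varepsilon\in I$. Put $x^*=\varepsilon F$ and $y^*=-\varepsilon F$, and take $(-\varepsilon,\varepsilon)$ as the new interval. Define
$$T(x,y)=\frac{M(x,y^*)\,M(x^*,y)}{M(x^*,y^*)} .$$
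All three entries on the right lie on $F$, so $T$ is a term. Subtracting it is one step of Gaussian elimination, which lowers the rank.

*Agreement on $F$.* Let $(x,y)$ lie on $F$. For rational $s,t\in[0,1]$, put
$$M_{st}=M\big((1-s)x+sx^*,\ (1-t)y+ty^*\big).$$
For $s<s'$ and $t<t'$, consider the positive cross-ratio $\chi=M_{st}M_{s't'}/(M_{st'}M_{s't})$. All these configurations have the same order type.

Suppose one such $\chi$ is at least a rational number $q>1$. Then all are. Cross-ratios multiply when $[s,s']$ is subdivided, so all satisfy $\chi\gg1$. In any square submatrix of $(M_{st})$, undoing an inversion of a permutation multiplies its product of entries by such a cross-ratio. The diagonal product therefore dominates the determinant. This gives nonsingular submatrices of every size, a contradiction.

The case $\chi\le1/q$ is the same after reversing the columns. Hence $\chi\approx1$. Taking $s=t=0$ and $s'=t'=1$ gives $T\approx M$ on $F$.

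*The other generic faces.* Suppose $M\ll T$ on a generic face $G$. Choose rows $x^p$ and columns $y^q$ so that $(x^p,y^q)$ lies on $F$ for $p\ge q$ and on $G$ for $p<q$. To do this, use constants where $F_j=G_j$. Elsewhere take $x^p_j=(2p+1)\theta F_j$ and $y^q_j=2q\theta F_j$, with $\theta>0$ small.

The entrywise quotient $M/T$ has finite rank. On these rows and columns, it is an infinitesimal perturbation of a triangular matrix of ones of arbitrary size. This is again a contradiction. □

For two terms $T,T'$ defined on a common slice, their *comparison* at a face $F$ is $c(F)=\mathrm{st}|T/T'|$, evaluated on $F$. The next lemma is a variant of the lexicographic structure found by Fishburn and Graham [FG93].

**Lemma 15 (Comparing terms).** *Let $T,T'$ be terms on the $S$-slice. For faces of this slice, the following hold.*

1. *If $c(F)>0$, $c(F')>0$ and $G\in F+F'$, then $c(G)>0$.*
2. *If $0<c(F)<\infty$ at a generic face $F$, then $c$ is constant.*
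3. *If $c$ is not constant, there is a coordinate $\ell\notin S$ such that $c(F)$ is determined by $F_\ell$ whenever $F_\ell\ne0$. We call $\ell$ a leading coordinate.*

*Proof.* Let $R=|T/T'|$ and $G\in F+F'$. Choose small vectors $d,d'$ such that $d$, $d'$ and $d+d'$ have signs $F$, $F'$ and $G$. Since $R$ has rank one,
$$R(d,-d)\,R(d',-d')=R(d,-d')\,R(d',-d).$$
Both entries on the right lie on $G$. Consequently,
$$c(G)^2=c(F)c(F')\qquad\text{unless }\{c(F),c(F')\}=\{0,\infty\}. \tag{3}$$
This proves part 1. It also proves part 2, because a generic face $F$ belongs to $F+F'$ for every face $F'$ of the slice.

Now suppose $c$ is not constant. By part 2, its values on generic faces lie in $\{0,\infty\}$. Every face belongs to a sum of two generic faces, so (3) shows that both values occur. There are therefore generic faces $P,Q$, differing in one coordinate $\ell$, with $c(P)=\infty$ and $c(Q)=0$.

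If $F_\ell=P_\ell$, then $P\in F+Q$, so (3) forces $c(F)=\infty$. Symmetrically, $F_\ell=Q_\ell$ forces $c(F)=0$. □

We now combine terms from different slices. From here on, evaluation on a face $F$ means evaluation in the $Z(F)$-slice. A term defined on the $S$-slice is *available* at $F$ if $S\subseteq Z(F)$. Given a collection of terms, its *envelope* $E$ is the maximum absolute value of its available terms. An available term $T$ is *dominant* at $F$ if $T\not\ll E$ there.

**Lemma 16 (Decomposition).** *There is a collection $\Lambda$ of at most $r$ terms with the following properties. Each $T\in\Lambda$ has a home $h(T)$, which is a face with at most $m$ zeros, and $T$ is defined on the $Z(h(T))$-slice. Moreover:*

1. *On every face with at most $m$ zeros, $E>0$ and $H-\sum_{T\text{ dominant}}T\ll E$.*
2. *Each $T$ is dominant at $h(T)$. Every other term dominant there has a home with fewer zeros.*

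*In particular, distinct terms have distinct homes.*

*Proof.* Process the sets $S$ of size at most $m$ in order of nondecreasing size. We maintain at most $r$ terms, each marked *settled* or *pending*. The envelope $E$ is computed from the settled terms and is initially zero. After each step, two invariants hold.

(a) On every face with at most $m$ zeros, $H$ differs from the sum of all available terms by an amount $\ll E$.

(b) On the generic faces of every processed slice, all available pending terms are $\ll E$.

*The step for $S$.* If $S=\varnothing$, put $M=H$. Otherwise, remove every pending term that is available and $\not\ll E$ at some generic face of the $S$-slice. Let $M$ be the sum of the removed terms, restricted to this slice.

We decompose $M$ by repeated use of Lemma 14. As long as the remainder is $\not\ll E$ at some generic face $F$, peel at $F$, declare the new term settled with home $F$, and update $E$. When there is no such face, continue peeling until the remainder is zero, and declare these further terms pending.

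The step creates at most $\mathrm{rank}(M)$ terms, so the total stays at most $r$. On generic faces, each peeled term and each new remainder is $\lesssim$ the preceding remainder. The new pending terms are thus $\ll E$ on those faces. They are unavailable on previously processed slices, so (b) holds. After the first step, $E>0$ because $H\ne0$.

*Checking (a).* The first step decomposes $H$ exactly. In a later step, the sum of available terms is unchanged on faces $F$ with $S\subseteq Z(F)$. Suppose instead that $S\not\subseteq Z(F)$. We show that any removed term $T$ available at $F$ was $\ll E$ there before the step.

Otherwise, $T\not\ll E$ both at $F$ and at some generic face $F'$ of the $S$-slice. Choose $G\in F+F'$ with $Z(G)=Z(F)\cap S$. The term $T$ is available at $G$, and every settled term available at $G$ is available at both $F$ and $F'$. Lemma 15(1) gives $T\not\ll E$ at $G$. But $Z(G)$ is a proper subset of $S$ and has already been processed. This contradicts (b).

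*Conclusion.* Let $\Lambda$ consist of the settled terms. Property 1 follows from (a) and (b).

A term $T$ is dominant at its home when it is settled. Terms peeled later in the same step are $\ll T$ there, and terms from later steps are unavailable there. Suppose a term $T'$ settled earlier in the same step were also dominant at $h(T)$. By Lemma 15(2), the comparison of $T$ and $T'$ would be finite and nonzero throughout the slice. This is impossible, since $T\ll T'$ at $h(T')$. Every other term available at $h(T)$ is defined on a slice with fewer ties. This proves property 2. □

### 4.2 Counting the homes

So far we have used the signs of $H$ only to know that it is nonzero. They now restrict where a term can be dominant.

**Lemma 17.** *If $T\in\Lambda$ is dominant at $F$, then $F\le h(T)$.*

*Proof.* Choose a counterexample whose home $G=h(T)$ has the fewest zeros. Since $T$ is available at $F$, there is a coordinate $j$ with $F_j=-G_j\ne0$. Let $G'$ be $G$ with coordinate $j$ reversed. Then $G'\in F+G$, so Lemma 15(1) shows that $T$ is dominant at $G'$.

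By Lemma 15(2), the same terms are dominant at $G$ and $G'$. Any such term other than $T$ has a home with fewer zeros, and would be a smaller counterexample. Hence $T$ is the only dominant term on both faces. Thus $H\approx T$ on $G$ and on $G'$.

Fix a point of $G$, and let coordinate $j$ of its row and column range over the same $r+2$ values. The resulting submatrix of $H/T$ has off-diagonal entries $\approx1$. Its diagonal is negative by (2), because $G$ has at most $m$ zeros and $T$ has constant sign. Subtracting the all-ones matrix leaves diagonal entries below $-1$ and infinitesimal off-diagonal entries. This difference is nonsingular, although its rank is at most $r+1$. □

Consider two distinct terms of $\Lambda$, with homes $\alpha$ and $\beta$. Let $D$ be the set of coordinates where $\alpha$ and $\beta$ differ or are both zero. Both terms restrict to the $D$-slice. If their comparison on this slice is not constant, fix a leading coordinate $\ell(\alpha,\beta)\notin D$, as provided by Lemma 15(3).

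Call a face $F$ *exceptional* if $\ell(\alpha,\beta)\in Z(F)$ for some homes $\alpha,\beta\ge F$. If $F$ is not exceptional, the definition gives the following property:

$(*)$ Whenever $F\le G\le h(T)$ and $G\le h(T')$, the comparison of $T$ and $T'$ is the same at $G$ as at $F$.

**Lemma 18.** *Every nonexceptional face with at most $m$ zeros is a home.*

*Proof.* Let $F$ be such a face, and let $\mathcal C$ be its nonempty set of dominant terms. By Lemma 17, their homes lie above $F$. For $T\in\mathcal C$, define the nonzero real number
$$a_T=\mathrm{sign}(T)\,\mathrm{st}(|T|/E),$$
evaluated on $F$. For $G\ge F$, let $\mathcal C_G=\{T\in\mathcal C:h(T)\ge G\}$.

We claim that if $\mathcal C_G$ is nonempty, it is exactly the set of dominant terms at $G$. Take $T\in\mathcal C_G$ and a term $T'$ dominant at $G$. Lemma 17 gives $h(T')\ge G$, so $(*)$ applies. The comparison of $T$ with $T'$ is positive at $F$ and finite at $G$. It is therefore positive and finite at both. Hence $T$ is dominant at $G$ and $T'\in\mathcal C_G$, as claimed.

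Property $(*)$ also shows that the ratios between these terms have the same standard parts at $G$ and $F$. Lemma 16(1) and (2) now give
$$(-1)^{|Z(G)|}\sum_{T\in\mathcal C_G}a_T\ge0\qquad\text{for every }G\ge F. \tag{4}$$
Choose $T\in\mathcal C$ whose home has the fewest zeros. Then $\mathcal C_{h(T)}=\{T\}$, so (4) is strict at $G=h(T)$. Summing (4) over $G$ yields
$$0<\sum_{T\in\mathcal C}a_T\sum_{F\le G\le h(T)}(-1)^{|Z(G)|}.$$
Each inner sum is an alternating sum over a Boolean cube, and it vanishes unless $h(T)=F$. Hence $F$ is a home. □

*Proof of Theorem 2.* The sign-rank is nondecreasing in $n$ and bounded, so it is eventually equal to some $r$. Apply the preceding lemmas with this $r$. There are at most $r$ homes, and it remains to count the exceptional faces.

No face without zeros is exceptional. Let $F$ have $s\ge1$ zeros and be exceptional because of $\alpha,\beta$. Put $\ell=\ell(\alpha,\beta)$. Replacing $F_\ell$ by the common nonzero value $\alpha_\ell=\beta_\ell$ gives a face $F'\le\alpha,\beta$ with $s-1$ zeros.

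The face $F'$ and the unordered pair $\{\alpha,\beta\}$ determine $F$. There are $\nu_{s-1}$ choices of $F'$, and each has $3^{s-1}$ faces above it. Thus at most $\binom{3^{s-1}}2\nu_{s-1}$ faces with $s$ zeros are exceptional. Lemma 18 gives (1).

The terms $s=0,1$ contribute $2^k+k2^{k-1}$. For $m\le\frac14\log k$, we have $9^m\le k^{0.8}$, and hence
$$\binom{3^{m-1}}2\frac{\nu_{m-1}}{\nu_m}\le\frac{m\,9^{m-1}}{k-m+1}=o(1).$$
This proves the last assertion. □

### 4.3 Applications

*Proof of Corollary 6.* Apply Theorem 2 with $m=\lfloor\frac14\log k\rfloor$, and use
$$\nu_m\ge2^k\left(\frac k{2m}\right)^m=2^kk^{(1/4-o(1))\log k}.$$
The upper bound is Theorem 1. For $k=2$, Theorem 2 with $m=1$ gives the lower bound $8$, and $s_2=8$. □

*Proof of Corollary 7.* The lower bound is Theorem 2. For the upper bound, compare the coordinates in order and stop upon finding $m+1$ ties. This comparison tree has
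$$\sum_{s=0}^m\nu_s+\sum_{p=m+1}^k\binom{p-1}m2^{p-1-m}$$
leaves. The first sum is $(1+o(1))\nu_m$, since $\nu_{s-1}/\nu_s=2s/(k-s+1)$. The second is less than $\nu_m$. Lemma 9 completes the proof. □

## References

[ABFR94] J. Aspnes, R. Beigel, M. Furst, and S. Rudich. The expressive power of voting polynomials. *Combinatorica*, 14, 1994.

[AFR85] N. Alon, P. Frankl, and V. Rödl. Geometrical realization of set systems and probabilistic communication complexity. In *FOCS*, 1985.

[BBGL08] S. Basu, N. Bhatnagar, P. Gopalan, and R. J. Lipton. Polynomials that sign represent parity and Descartes' rule of signs. *Computational Complexity*, 17, 2008.

[BJ26] M. Bun and M. Juvekar. UPP$^{\mathrm{cc}}$ is not closed under intersection. arXiv:2610.37634, 2026.

[BM14] B. Bukh and J. Matoušek. Erdős–Szekeres-type statements: Ramsey function and decidability in dimension 1. *Duke Mathematical Journal*, 163, 2014.

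[CM22] A. Chattopadhyay and N. S. Mande. A short list of equalities induces large sign-rank. *SIAM Journal on Computing*, 51, 2022.

[EM56] A. Ehrenfeucht and A. Mostowski. Models of axiomatic theories admitting automorphisms. *Fundamenta Mathematicae*, 43, 1956.

[FG93] P. C. Fishburn and R. L. Graham. Lexicographic Ramsey theory. *Journal of Combinatorial Theory, Series A*, 62, 1993.

[GRS90] R. L. Graham, B. L. Rothschild, and J. H. Spencer. *Ramsey Theory*, second edition. Wiley, 1990.

[HH26] G. Hart and K. Hosseini. Exponential separation of sign-rank and margin complexity. *Electronic Colloquium on Computational Complexity*, Report No. 306, 2026.

[HHH23] L. Hambardzumyan, H. Hatami, and P. Hatami. Dimension-free bounds and structural results in communication complexity. *Israel Journal of Mathematics*, 253, 2023.

[HHP+22] H. Hatami, P. Hatami, W. Pires, R. Tao, and R. Zhao. Lower bound methods for sign-rank and their limitations. In *APPROX/RANDOM*, 2022.

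[Pór18] A. Pór. Universality of vector sequences and universality of Tverberg partitions. arXiv:1805.07197, 2018.

[PS86] R. Paturi and J. Simon. Probabilistic communication complexity. *Journal of Computer and System Sciences*, 33, 1986.

[Sch81] A. Schönhage. Partial and total matrix multiplication. *SIAM Journal on Computing*, 10, 1981.
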